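\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\B}{\mathfrak{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\rig}{\mathrm{rig}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\title{\bf Topological equivalence canonical forms for linear time-invariant differential systems of arbitrary order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
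\maketitle

\begin{abstract}
\noindent We classify all systems $R(d/dt)w=0$ of linear ordinary differential equations with real constant coefficients, of any order and with any number of controls, under homeomorphisms of the $w$-space that carry solutions to solutions without changing time. Every such system has a largest quotient of the form $\dot z=Jz$. The hyperbolic modes of this quotient split off topologically, and only the numbers of stable and unstable ones are invariant. The rest of the system is determined up to linear equivalence. As an application, we classify the systems $\dot x=Ax$, $w=Cx$ that have no unobservable eigenvalue on the imaginary axis, under homeomorphisms of both the state space and the output space.
\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. Primary 93B17; Secondary 93B10, 34C41, 37C15.

\section{Introduction and main results}

The subject of this paper is the topological classification of the linear system
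\begin{equation}\label{sys}
R(D)w=R_0w+R_1\dot w+\cdots+R_dw^{(d)}=0,\qquad t\in\R .
\end{equation}
Here $D=d/dt$, $w(t)\in\R^q$, and $R(s)$ is an arbitrary real polynomial matrix with $q$ columns. A \emph{solution} is a continuous function that satisfies \eqref{sys} in the sense of distributions. The set $\B$ of all solutions is the \emph{behavior} of the system (cf. \cite{PW}).

Equation \eqref{sys} covers higher order equations and differential-algebraic equations. It also describes the external signals $w=(u,y)$ of every multivariable system
\begin{equation}\label{abc}
\dot x=Ax+Bu,\qquad y=Cx,\qquad x(t)\in\R^n .
\end{equation}

The topological classification is known in two first order cases. Kuiper \cite{Kuiper} and Ladis \cite{Ladis} treated $\dot w=Aw$ (see also \cite{BW}). Willems \cite{Willems} treated $\dot x=Ax+Bu$, whose linear classification in the controllable case is due to Brunovsk\'y \cite{Br}. The formulation with $w=(x,u)$ is in \cite{Li}, and nonlinear control systems are studied in \cite{BP}. In both cases the whole state is part of $w$. Li and Zhang \cite{LZ} considered \eqref{abc} with $B=0$, under homeomorphisms of the state space that leave the output unchanged. They gave canonical forms, and showed that such a homeomorphism between completely observable systems is linear. For higher order systems, smooth point transformations are studied in \cite{BLP,Nd}. We know of no earlier topological classification of \eqref{sys}.

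Let $\B_1$ and $\B_2$ be the behaviors of two systems \eqref{sys} with the same $q$. Objects attached to $\B_i$ carry the subscript $i$; in particular the two matrices are written $R_1(s)$ and $R_2(s)$.

\begin{definition}\label{d1}
1) The two systems are \emph{topologically equivalent} if there is a homeomorphism $G$ of $\R^q$ such that $w\in\B_1$ if and only if $G\circ w\in\B_2$.

2) They are \emph{linearly equivalent} if $G$ can be chosen linear.
\end{definition}

\begin{remark}\label{r1}
Put $W=\{w(0):w\in\B\}$. Only the restriction $G:W_1\to W_2$ matters, since a homeomorphism (resp., linear isomorphism) between two subspaces of $\R^q$ extends to one of $\R^q$. The constant $G(0)$ belongs to $\B_2$. We subtract it, and assume throughout that $G(0)=0$.
\end{remark}

\begin{remark}
Linear equivalence is an algebraic relation. For matrices of full row rank it means that $R_2(s)M$ and $R_1(s)$ differ by a unimodular left factor, for some constant invertible $M$ \cite[Chapter 3]{PW}.
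\end{remark}

Let $V\subset W$ be the span of the values of all solutions that vanish at some instant. Put $Z=W/V$ and let $\pi:W\to Z$ be the projection. By Lemma \ref{lJ} below, there is a unique linear map $J$ of $Z$ with
\begin{equation}\label{J}
\pi w(t)=e^{tJ}\pi w(0),\qquad w\in\B .
\end{equation}
Thus $Z$ is the largest quotient of $W$ on which the present value determines the motion. Write $Z=Z^0\oplus Z^+\oplus Z^-$ according to the eigenvalues of $J$ with zero, positive and negative real part.

\begin{definition}\label{d2}
The \emph{indices} of \eqref{sys} are $\nu^\pm=\dim Z^\pm$. Its \emph{rigid part} $\B^\rig$ is the behavior formed by the solutions with values in $W^\rig=\pi^{-1}(Z^0)$.
\end{definition}

Our main theorem gives a complete set of invariants. It requires no assumption on $R$.

\begin{theorem}\label{main}
Two systems \eqref{sys} are topologically equivalent if and only if
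\begin{enumerate}
\item[i)] $\nu_1^+=\nu_2^+$ and $\nu_1^-=\nu_2^-$;
\item[ii)] the rigid parts $\B_1^\rig$ and $\B_2^\rig$ are linearly equivalent.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{canon}
Every system \eqref{sys} is topologically equivalent to a system
\begin{equation}\label{cf}
\begin{bmatrix}\widehat R(D)&0&0\\0&(D-1)I_{\nu^+}&0\\0&0&(D+1)I_{\nu^-}\end{bmatrix}w=0
\end{equation}
in which both indices of $\widehat R$ are zero. The system $\widehat R$ is unique up to linear equivalence.
\end{theorem}

\begin{corollary}\label{crigid}
The topological and linear equivalence classes of \eqref{sys} coincide if and only if $\nu^+=\nu^-=0$.
\end{corollary}

The map $J$ is easy to find. Its eigenvalues are the numbers $\lambda$ for which some complex row vector $c$, nonzero on $W$, satisfies $(cw)^{\cdot}=\lambda cw$ for all solutions. For $\dot w=Aw$ we have $J=A$, and Theorem \ref{main} is the Kuiper--Ladis theorem, which we use in the proof. For $\dot x=Ax+Bu$ with $w=(x,u)$, $J$ is the uncontrollable part of $A$, and we recover the classification in \cite{Willems,Li}. For systems with control and observation we have the following.

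\begin{proposition}\label{pabc}
The pairs $w=(u,y)$ produced by \eqref{abc}, with $u$ continuous and $x(0)$ arbitrary, form the behavior of a system \eqref{sys}. Let $\cS$ be the smallest $A$-invariant subspace containing $\im B+\ker C$. Then $J$ is similar to the map induced by $A$ on $\R^n/\cS$, and the rigid part is produced by the initial states in $\cS+\mathcal X^0$, where $\mathcal X^0$ is the center subspace of $A$.
\end{proposition}

The difficulty in Theorem \ref{main} is that $G$ need not be linear, or even differentiable, when $Z=0$.

\begin{example}
The system $\dot w_1=w_2$ is preserved by $G(w)=(\gamma(w_1),\gamma'(w_1)w_2)$, for every $C^1$ diffeomorphism $\gamma$ of $\R$. The system
\[
(D-1)(D-2)w_1=0,\qquad (D-2)(D-3)(D-4)w_2=0
\]
is preserved by $G(w)=(w_1,w_2+w_1^2)$. Both systems have $Z=0$.
\end{example}

We now turn to the systems $\dot x=Ax$, $w=Cx$ of \cite{LZ}, with $x\in\R^n$ and $w\in\R^p$. We allow a change of coordinates in the output as well as in the state.

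\begin{definition}\label{d3}
The systems $(A_1,C_1)$ and $(A_2,C_2)$ are \emph{topologically (resp., linearly) equivalent in state and output} if there are homeomorphisms (resp., linear isomorphisms) $H$ of the state spaces and $G$ of the output spaces with
\[
H\circ e^{tA_1}=e^{tA_2}\circ H\quad(t\in\R),\qquad C_2\circ H=G\circ C_1 .
\]
\end{definition}

Let $\cN$ be the unobservable subspace, and let $\cS$, $\mathcal X^0$ be as above with $B=0$. Then $\cN\subset\ker C\subset\cS$. We write $n^+$ and $n^-$ for the numbers of eigenvalues with positive and negative real part.

\begin{theorem}\label{tac}
Assume that $A_1|_{\cN_1}$ and $A_2|_{\cN_2}$ have no eigenvalue on the imaginary axis. Then $(A_1,C_1)$ and $(A_2,C_2)$ are topologically equivalent in state and output if and only if
\begin{enumerate}
\item[i)] the restrictions of $A_i$ to $\cN_i$ have the same $n^+$ and $n^-$;
\item[ii)] the maps induced by $A_i$ on $\R^n/\cS_i$ have the same $n^+$ and $n^-$;
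\item[iii)] the systems induced on $(\cS_i+\mathcal X_i^0)/\cN_i$ are linearly equivalent in state and output.
\end{enumerate}
\end{theorem}

The assumption holds for all completely observable, all detectable and all hyperbolic systems. We do not classify pairs with unobservable imaginary eigenvalues under Definition \ref{d3}.

Call $(A,C)$ \emph{structurally stable} if all nearby pairs are topologically equivalent to it in state and output.

\begin{corollary}\label{cstab}
Let $n,p\ge1$. A pair $(A,C)$ is structurally stable if and only if $\rank C=n$ and $A$ has no eigenvalue on the imaginary axis.
\end{corollary}

So no system with $1\le p<n$ is structurally stable. In contrast, a generic control system $(A,B)$ is structurally stable under topological feedback equivalence \cite{Willems}.

\medskip

Section \ref{s2} contains the results on linear flows that we need, including the two main tools, Propositions \ref{pext} and \ref{pval}. Section \ref{s3} describes the linear structure of $\B$ and constructs the form \eqref{cf}. In Section \ref{s4} we prove that the invariants are preserved, which completes Theorems \ref{main} and \ref{canon}. Section \ref{s5} treats systems with observation and gives examples.

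\section{Topological equivalence for linear flows}\label{s2}

\subsection{Invariants and sections}

Given a linear map $A$ of a finite dimensional real space $X$, we write $X=X^0\oplus X^+\oplus X^-$ for its center, unstable and stable subspaces. A \emph{conjugacy} is a homeomorphism $h:X_1\to X_2$ with $h\circ e^{tA_1}=e^{tA_2}\circ h$ for all $t$.

\begin{proposition}[\cite{Kuiper,Ladis}]\label{KL}
A conjugacy exists if and only if $n^\pm(A_1)=n^\pm(A_2)$ and the maps $A_1|_{X_1^0}$ and $A_2|_{X_2^0}$ are similar.
\end{proposition}

The classical construction of conjugacies between hyperbolic flows also gives sections.

\begin{lemma}\label{lsec}
Let $\pi:X\to Z$ be a linear surjection with $\pi A=J\pi$. There is a continuous map $\sigma:Z^+\oplus Z^-\to X$ with $\pi\circ\sigma=\mathrm{id}$ and $\sigma\circ e^{tJ}=e^{tA}\circ\sigma$.
\end{lemma}

\begin{proof}
Choose a linear right inverse $j:Z^+\to X^+$ of $\pi$. A level set $\Sigma$ of a quadratic Lyapunov function meets every nonzero orbit in $Z^+$ exactly once. Put $\sigma(e^{tJ}z)=e^{tA}jz$ for $z\in\Sigma$, and $\sigma(0)=0$. This map is continuous at $0$, because $e^{tJ}z\to0$ forces $t\to-\infty$. Treat $Z^-$ in the same way and add the two maps.
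\end{proof}

\subsection{Conjugacies that are polynomial along a subspace}

A continuous map $f$ on $X$ is \emph{polynomial along} a subspace $S$ if its restrictions to the cosets $x+S$ are polynomials of bounded degree. By interpolation, each directional derivative $\partial_vf$ with $v\in S$ is then a linear combination of translates of $f$. In particular it is continuous.

\begin{lemma}\label{lnil}
Let $N$ be a nilpotent map of $X$, let $S$ be an invariant subspace, and let $k\ge1$. Suppose that $f:X\to\CC$ is continuous and polynomial along $S$, and that $t\mapsto f(e^{tN}x)$ is a polynomial of degree less than $k$ for every $x$. Then $\partial_vf(0)=0$ for all $v\in S\cap N^kX$.
\end{lemma}

\begin{proof}
Write $f(e^{tN}x)=\sum_{j<k}t^jf_j(x)$, so that $f_0=f$. Each $f_j$ is a linear combination of functions $f\circ e^{t_iN}$, and hence is polynomial along $S$.

Let $v=N^kx\in S$ and put $\gamma(t)=\sum_{j<k}t^jN^jx/j!$. Then $\gamma(t)=e^{tN}(x-\eta(t))$, where
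\[
\eta(t)=e^{-tN}\sum_{j\ge k}\frac{t^j}{j!}N^{j-k}v=\frac{t^k}{k!}v+O(t^{k+1})
\]
is a polynomial with values in $S$. Therefore
\[
f(\varepsilon\gamma(t))=\sum_{j<k}t^jf_j(\varepsilon x-\varepsilon\eta(t))
\]
is a polynomial in $t$ whose degree is bounded independently of $\varepsilon\in(0,1)$. Its coefficient of $t^k$ is $-\varepsilon\,\partial_vf(\varepsilon x)/k!$.

Put $T=\varepsilon^{-2/(2k-1)}$. Since $\varepsilon T^{k-1}\le1$, the points $\varepsilon\gamma(t)$ with $|t|\le T$ stay in a fixed compact set. Our polynomial is thus bounded on $[-T,T]$, uniformly in $\varepsilon$. Its coefficient of $t^k$ is therefore $O(T^{-k})=o(\varepsilon)$. Divide by $\varepsilon$ and let $\varepsilon\to0$.
\end{proof}

\begin{proposition}\label{pext}
Let $h:X_1\to X_2$ be a conjugacy with $h(0)=0$, and let $S_i\subset X_i$ be invariant subspaces with $h(S_1)=S_2$. Assume that $h$ is polynomial along $S_1$ and $h^{-1}$ is polynomial along $S_2$. Then the derivative $P:S_1\to S_2$ of $h|_{S_1}$ at $0$ is invertible, and it extends to a linear isomorphism
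\[
\widetilde P:S_1+X_1^0\to S_2+X_2^0\qquad\text{with}\quad \widetilde PA_1=A_2\widetilde P .
\]
\end{proposition}

\begin{proof}
By the chain rule, $P$ is invertible and $PA_1=A_2P$. We extend linear maps to the complexifications $X_i^\CC$, $S_i^\CC$.

\emph{Step 1.} Let $\lambda\in i\R$, and let $\ell$ be a functional on $X_2^\CC$ with $\ell(A_2-\lambda)^k=0$. We claim that
\begin{equation}\label{height}
\ell Pv=0\qquad\text{for }v\in S_1^\CC\cap(A_1-\lambda)^kX_1^\CC .
\end{equation}
The functional $\ell P$ vanishes on the generalized eigenspaces in $S_1^\CC$ for eigenvalues other than $\lambda$. So we may assume that $v\in N^kX_\lambda$, where $X_\lambda\subset X_1^\CC$ is the generalized eigenspace of $\lambda$ and $N=(A_1-\lambda)|_{X_\lambda}$.

Put $f=\ell\circ h$. For every $x\in X_1$, the function $e^{-\lambda t}f(e^{tA_1}x)$ is a polynomial in $t$ of degree less than $k$. If $\lambda=0$, apply Lemma \ref{lnil} to the real and imaginary parts of $v$. If $\lambda\ne0$, regard $X_\lambda$ as a real space and define on it
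\[
\tilde f(x)=\frac1{2\pi}\int_0^{2\pi}e^{-i\theta}f(e^{i\theta}x+e^{-i\theta}\bar x)\,d\theta .
\]
This function is continuous and polynomial along $S_1^\CC\cap X_\lambda$, and $\partial_v\tilde f(0)=\ell Pv$. Since $\tilde f(e^{i\theta}x)=e^{i\theta}\tilde f(x)$, we have $\tilde f(e^{tN}x)=e^{-\lambda t}\tilde f(e^{tA_1}x)$, which is a polynomial of degree less than $k$. Lemma \ref{lnil} gives \eqref{height}.

\emph{Step 2.} The rest is the familiar extension of height preserving isomorphisms (cf. \cite{Kap}). Put $S_i^0=S_i\cap X_i^0$. Choose Jordan coordinates on $(X_2^0)^\CC$. Those of a block of size $k$ are $\ell(A_2-\lambda)^j$, $0\le j<k$, where $\ell(A_2-\lambda)^k=0$. By \eqref{height}, $\ell P$ extends from $(S_1^0)^\CC$ to a functional $\ell'$ on $(X_1^0)^\CC$ with $\ell'(A_1-\lambda)^k=0$. The functionals $\ell'(A_1-\lambda)^j$, taken for all blocks, are the coordinates of a linear map that intertwines $A_1$ and $A_2$. Its real part $\beta_1:X_1^0\to X_2^0$ intertwines them too, and extends $P|_{S_1^0}$. In the same way $P^{-1}|_{S_2^0}$ extends to an intertwining map $\beta_2:X_2^0\to X_1^0$.

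\emph{Step 3.} Write $X_1^0=I_1\oplus N_1$, with $\beta_2\beta_1$ invertible on $I_1$ and nilpotent on $N_1$. Write $X_2^0=I_2\oplus N_2$ likewise for $\beta_1\beta_2$. These subspaces are invariant, and $\beta_1:I_1\to I_2$ is an isomorphism. Moreover $S_1^0\subset I_1$, since $\beta_2\beta_1$ is the identity on $S_1^0$. By Proposition \ref{KL} and a count of Jordan blocks, $A_1|_{N_1}$ and $A_2|_{N_2}$ are similar. Define $\widetilde P$ to be $\beta_1$ on $I_1$, such a similarity on $N_1$, and $P$ on $S_1\cap(X_1^+\oplus X_1^-)$.
\end{proof}

\subsection{An invariant value at the origin}

Let $A$ be a linear map of a Euclidean space $E$, and let $K\subset E$ be a subspace. Denote by $\langle A|K\rangle$ the smallest invariant subspace containing $K$. Let $L$ be differentiation along the flow, $Lu(e)=\nabla u(e)\cdot Ae$. On distributions we have
\begin{equation}\label{comm}
\partial_fL=L\partial_f+\partial_{Af},\qquad f\in E .
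\end{equation}
Let $\cP$ be the space of distributions $u$ on $E$ for which there is an integer $l$ such that $\partial_{k_1}\cdots\partial_{k_l}u=0$ for all $k_1,\dots,k_l\in K$. It is stable under every $\partial_f$, and by \eqref{comm} under $L$. Vector valued distributions are treated componentwise.

\begin{lemma}\label{lpoly}
Let $\varphi\in\cP$ be continuous and vector valued, with $\varphi\circ e^{tA}=e^{tA'}\circ\varphi$ for some linear map $A'$. Then $\varphi$ is polynomial along $\langle A|K\rangle$.
\end{lemma}

\begin{proof}
The mollifications of $\varphi$, and hence $\varphi$ itself, are polynomials of degree less than $l$ on every line with direction $k\in K$. By equivariance the same holds for the directions $e^{tA}k$. These span $\langle A|K\rangle$. Choose a basis among them and interpolate in each variable in turn.
\end{proof}

The next result will take the place of differentiation at the equilibrium. Its hypothesis cannot be dropped: on $E=\R$ with $A=1$ and $K=0$, one has $L\log|e|=1$.

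\begin{proposition}\label{pval}
If $\langle A|K\rangle=E$, there is a linear functional $\Lambda$ on $\cP$ such that
\begin{enumerate}
\item[i)] $\Lambda(Lu)=0$ for every $u\in\cP$;
\item[ii)] $\Lambda(u)=u(0)$ for every continuous $u\in\cP$.
\end{enumerate}
\end{proposition}

\begin{proof}
No continuity of $\Lambda$ is claimed, so it suffices to show that i) and ii) are compatible. That is, we must prove
\begin{equation}\label{compat}
u\in\cP\ \text{ and }\ Lu\text{ continuous}\quad\Longrightarrow\quad (Lu)(0)=0 .
\end{equation}
We may assume $E\ne0$.

\emph{Step 1.} We construct $a\in C_c^\infty(E)$, equal to $1$ near $0$, such that $b(\xi)=\nabla a(\xi)\cdot A^{\top}\xi$ vanishes in a neighborhood of $K^\perp$. This is a variant of the standard constructions for nontrapping vector fields \cite[Section 6.4]{DH}.

Write $\xi(t)=e^{tA^\top}\xi$, and let $\xi_K$ be the orthogonal projection of $\xi$ onto $K$. If $\xi(t)\in K^\perp$ for all $t\in[0,1]$, then $\xi$ is orthogonal to $\langle A|K\rangle$, so $\xi=0$. By compactness of the unit sphere, there is $\delta>0$ such that every $\xi\neq0$ satisfies $|\xi(t)_K|\ge2\delta|\xi(t)|$ for some $t\in[0,1]$.

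Choose a smooth function $\kappa\ge0$ on $E\setminus\{0\}$, homogeneous of degree $0$, which is zero where $|\xi_K|\le\delta|\xi|$ and positive where $|\xi_K|\ge2\delta|\xi|$. Put $\tau(t,\xi)=\int_0^t\kappa(\xi(r))\,dr$. After multiplying $\kappa$ by a constant, we have $\tau(1,\xi)\ge1$ for all $\xi\ne0$. Take $\theta\in C_c^\infty((0,1))$ with integral $1$, and $a_0\in C_c^\infty(E)$ equal to $1$ near $0$. Set $a(0)=1$ and
\[
a(\xi)=\int_0^\infty a_0(\xi(t))\,\theta(\tau(t,\xi))\,\kappa(\xi(t))\,dt,\qquad\xi\ne0 .
\]
The measure $\theta(\tau)\kappa\,dt$ has integral $1$ and is supported in $[0,1]$. Hence $a$ is smooth, has compact support, and equals $1$ near $0$.

If $|\xi_K|<\delta|\xi|$, then $\kappa(\xi(r))=0$ for small $|r|$. For such $r$ we have $\tau(t,\xi(r))=\tau(t+r,\xi)$, and so $a(\xi(r))=a(\xi)$. Thus $b$ vanishes on this open cone, as well as near $0$.

\emph{Step 2.} Let $u$ be as in \eqref{compat}. Choose $l$ with $\Delta_K^lu=0$, where $\Delta_K$ is the Laplacian along $K$. By Step 1, the formulas
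\[
\hat\rho=a,\qquad\hat\omega=(-|\xi_K|^2)^{-l}\,b
\]
define Schwartz functions $\rho$ and $\omega$. Here $\hat\rho(\xi)=\int\exp(-i\xi\cdot e)\rho(e)\,de$, so $\int\rho=1$. Let $L^t$ be the transpose of $L$. The Fourier transform of $L^t\rho$ is $b$, and therefore $L^t\rho=\Delta_K^l\omega$.

Put $\rho_\varepsilon(e)=\varepsilon^{-\dim E}\rho(e/\varepsilon)$, and define $\omega_\varepsilon$ likewise. Since $L^t$ commutes with dilations, $L^t\rho_\varepsilon=\varepsilon^{2l}\Delta_K^l\omega_\varepsilon$. Take $\chi\in C_c^\infty(E)$ equal to $1$ near $0$, and pair this identity with $\chi u$:
\[
\langle\chi Lu,\rho_\varepsilon\rangle+\langle(L\chi)u,\rho_\varepsilon\rangle=\varepsilon^{2l}\langle\Delta_K^l(\chi u),\omega_\varepsilon\rangle .
\]
The distributions $(L\chi)u$ and $\Delta_K^l(\chi u)$ have compact support in $E\setminus\{0\}$. As $\varepsilon\to0$, the functions $\rho_\varepsilon$ and $\omega_\varepsilon$ tend to $0$ in $C^\infty(E\setminus\{0\})$. So the last two pairings tend to $0$, while the first tends to $(Lu)(0)$. This proves \eqref{compat}.
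\end{proof}

\section{Linear structure and system decomposition}\label{s3}

A superscript $\infty$ denotes the smooth elements of a behavior. By mollification they are dense for locally uniform convergence, and so they attain all values of the behavior. Let $\B_*$ be the set of finite sums of solutions each of which vanishes at some instant.

\begin{lemma}\label{lJ}
For $w\in\B$, the conditions $w\in\B_*$, $w(\R)\subset V$ and $w(0)\in V$ are equivalent. There is a unique $J$ satisfying \eqref{J}.
\end{lemma}

\begin{proof}
Each of the first two conditions implies the next. Suppose $w(0)\in V$. By time invariance, $w(0)=\sum w_j(0)$ for some solutions $w_j$ that vanish somewhere. As $w-\sum w_j$ vanishes at $0$, we get $w\in\B_*$. It follows that the linear maps $\pi w(0)\mapsto\pi w(t)$ are well defined. They form a continuous one-parameter group.
\end{proof}

We recall the decomposition of $\B$ into autonomous and controllable parts \cite{PW}. By the Smith form, there are a unimodular matrix $[\,Q_a(s)\ \ Q_c(s)\,]$ and nonzero polynomials $d_j$ with the following property. A distribution
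\begin{equation}\label{smith}
w=Q_a(D)x+Q_c(D)y
\end{equation}
solves \eqref{sys} if and only if $d_j(D)x_j=0$ for all $j$; the vector $y$ is arbitrary. These $x$ form a finite dimensional space $X$ of analytic functions. In Sections \ref{s3} and \ref{s4} we write
\[
A=D|_X,\qquad \alpha w=x,\qquad \iota x=Q_a(D)x .
\]
The map $\alpha:\B\to X$ is a differential operator. It is continuous, commutes with time shifts, and satisfies $\alpha\iota=\mathrm{id}$. By analyticity, $\alpha w$ is determined by the restriction of $w$ to any open interval. An element of $X$ is determined by finitely many derivatives at $0$. Hence there is a polynomial $Y(s)$, whose coefficients are linear maps $\R^q\to X$, such that
\begin{equation}\label{Y}
(Y(D)w)(t)=e^{tA}\alpha w,\qquad w\in\B .
\end{equation}

For smooth $y$ the solution $Q_c(D)y$ takes values in $V$, as one sees by cutting $y$ off away from a given instant. By density, $\pi w(0)$ thus depends only on $\alpha w$. This defines a linear surjection $X\to Z$ that intertwines $A$ and $J$. Let $S$ be its kernel. Then
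\begin{equation}\label{S}
\B_*=\alpha^{-1}(S),\qquad\B^\rig=\alpha^{-1}(S+X^0),\qquad\nu^\pm=n^\pm(A)-n^\pm(A|_S).
\end{equation}

\begin{lemma}\label{lE}
For every $r\ge1$ there is a finite dimensional subspace $E\subset\B^\infty$, invariant under time shifts and containing $\iota X$, with the following properties.
\begin{enumerate}
\item[1)] For each $w\in\B^\infty$ there is $e\in E$ with $\alpha e=\alpha w$ and $e^{(j)}(0)=w^{(j)}(0)$ for $0\le j\le r$.
\item[2)] If $K=\{e\in E:e(0)=0\}$ and $E_*=E\cap\B_*$, then $E_*=\langle D|K\rangle$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $E$ consist of the solutions \eqref{smith} in which $y$ is a polynomial of degree at most a large fixed number. Replacing $y$ by its Taylor polynomial gives 1).

Put $E'=\langle D|K\rangle$ and $V'=\{e(0):e\in E'\}$. Clearly $E'\subset E_*$. Since $K\subset E'$, evaluation at $0$ identifies $E/E'$ with $W/V'$, and $D$ induces a linear map $J'$ of this space. By 1) and time invariance, the class $z$ modulo $V'$ of any smooth solution satisfies $\dot z=J'z$. By density this holds for all solutions. Hence a solution that vanishes somewhere stays in $V'$. This gives $V\subset V'$, and so $E_*\subset E'$.
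\end{proof}

\begin{proof}[Proof of existence in Theorem \ref{canon} and of sufficiency in Theorem \ref{main}]
Apply Lemma \ref{lsec} to the surjection $E\to Z$, $e\mapsto\pi e(0)$. It gives a continuous map $\sigma:Z^+\oplus Z^-\to E$ with $\pi(\sigma(z)(0))=z$ and $\sigma(e^{tJ}z)(0)=\sigma(z)(t)$. Let $\widehat W$ be the sum of $W^\rig$ and a complement of $W$ in $\R^q$. Since $\R^q/\widehat W\cong Z^+\oplus Z^-$, the map
\[
\Gamma:\widehat W\times(Z^+\oplus Z^-)\to\R^q,\qquad\Gamma(a,z)=a+\sigma(z)(0),
\]
is a homeomorphism.

If $a(\cdot)\in\B^\rig$ and $z(t)=e^{tJ}z_0$, then $\Gamma(a(t),z(t))=a(t)+\sigma(z_0)(t)$ is a solution. Conversely, let $w=\Gamma(a,z)\in\B$. Then $z$ is the hyperbolic component of $\pi w$, so $\dot z=Jz$. Hence $a=w-\sigma(z(0))$ is a solution with values in $\widehat W\cap W=W^\rig$.

By Proposition \ref{KL}, the equation $\dot z=Jz$ on $Z^\pm$ is conjugate to $\dot z=\pm z$. We obtain \eqref{cf}, with $\widehat R(s)$ the restriction of $R(s)$ to $\widehat W$. The behavior of $\widehat R$ is $\B^\rig$. It has the same space $V$ as $\B$, so its indices are zero. If i) and ii) of Theorem \ref{main} hold, the two forms \eqref{cf} are linearly equivalent by Remark \ref{r1}.
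\end{proof}

\section{Topological equivalence}\label{s4}

Throughout this section, $G:W_1\to W_2$ is a topological equivalence with $G(0)=0$. Every statement about $G$ applies also to $G^{-1}$.

\subsection{Steps towards the linear equivalence of the rigid parts}

\emph{Step 1.} Remove the variables that do not occur in the equations. Show that $G$ is then affine in the directions of rapidly oscillating solutions (Section \ref{s42}).

\smallskip\noindent
\emph{Step 2.} Show that $G$ induces a conjugacy of the autonomous parts which is polynomial along $S_1$ (Section \ref{s43}).

\smallskip\noindent
\emph{Step 3.} Use Proposition \ref{pval} to assign to $G$ a derivative $M$ at $0$ along $V_1$. Deduce from Steps 1 and 2 that $M$ is a linear equivalence of $\B_{1*}$ and $\B_{2*}$ (Section \ref{s44}).

\smallskip\noindent
\emph{Step 4.} Extend $M$ to the rigid parts by Proposition \ref{pext} (Section \ref{s45}).

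\subsection{Free variables and rapid oscillations}\label{s42}

Put $U=\{v\in\R^q:R(s)v\equiv0\}$. A Dirac mass $v\delta_0$ solves \eqref{sys} if and only if $v\in U$. Let $F$ consist of $0$ and the leading coefficients of the nonzero polynomial vectors $\mu(s)$ with $R(s)\mu(s)=0$. For such $\mu$ and every test function $\phi$, the function $\mu(D)\phi$ is a solution with compact support. Hence all coefficients of $\mu$ lie in $V$, and $U\subset F\subset V$.

The next lemma uses needle variations. Discontinuous controls serve a related purpose in \cite[Proposition 3.6]{BP}.

\begin{lemma}\label{lfast}
Let $a\in W_1$.
\begin{enumerate}
\item[1)] $G(a+U_1)\subset G(a)+U_2$.
\item[2)] If $U_2=0$ and $v\in F_1$, then $G$ is affine on the line $a+\R v$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $w$ be a locally bounded distribution solution of the first system. Its mollifications lie in $\B_1$, are locally uniformly bounded, and converge almost everywhere. By dominated convergence, $G\circ w$ is a distribution solution of the second system. Fix $b\in\B_1$ with $b(0)=a$. If $u_\varepsilon$ are bounded distribution solutions of the first system, it follows that any distribution limit, as $\varepsilon\to0$, of
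\begin{equation}\label{needle}
\varepsilon^{-1}\big[G\circ(b+u_\varepsilon)-G\circ b\big]
\end{equation}
solves the second system.

1) For $v\in U_1$ take $u_\varepsilon=v\mathbf 1_{[0,\varepsilon]}$. The limit of \eqref{needle} is $[G(a+v)-G(a)]\delta_0$.

2) Let $R_1(s)\mu(s)=0$, where $\mu(s)=vs^k+\cdots$ has degree $k$. Let $T_c$ denote translation to the right by $c$, and put
\[
\psi=\prod_{j=0}^k(1-T_{2^j})\,\mathbf 1_{[0,1)} .
\]
This function takes each of the values $1$ and $-1$ on a set of measure $2^k$, and vanishes elsewhere. Since $1-T_c$ is $D$ composed with convolution by $\mathbf 1_{[0,c]}$, we have $\psi=\phi^{(k)}$ for a function $\phi$ with compact support. Take
\[
u_\varepsilon(t)=\mu(D)\big[\varepsilon^k\phi(t/\varepsilon)\big]=v\psi(t/\varepsilon)+O(\varepsilon).
\]
The error is uniform, and $u_\varepsilon$ is supported in $[0,2^{k+1}\varepsilon]$. The limit of \eqref{needle} is
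\[
2^k\big[G(a+v)+G(a-v)-2G(a)\big]\delta_0 .
\]
As $U_2=0$, the bracket vanishes. This holds for all $a\in W_1$ and all multiples of $v$, and $G$ is continuous. Thus $G$ is affine on the line.
\end{proof}

Write $W_i=W_i'\oplus U_i$. Then $\B_i=\B_i'\oplus C(\R;U_i)$, where $\B_i'$ is the behavior of $R_i(s)$ restricted to $W_i'$. By 1), applied to $G$ and $G^{-1}$, the spaces $U_1$ and $U_2$ are homeomorphic and so have equal dimension. For the same reason $G$ induces a homeomorphism $W_1/U_1\to W_2/U_2$, which is a topological equivalence of $\B_1'$ and $\B_2'$. The behaviors $\B_i$ and $\B_i'$ have the same indices, and $\B_i^\rig=(\B_i')^\rig\oplus C(\R;U_i)$.

In proving the necessity in Theorem \ref{main}, we may therefore assume that
\[
U_1=U_2=0 .
\]

\subsection{The conjugacy of the autonomous parts}\label{s43}

Take $E$, $K$ and $E_*$ from Lemma \ref{lE} for $\B_1$, with $r$ at least the degrees of $R_2(s)$ and $Y_2(s)$. We use the notation $L$ and $\cP$ of Section \ref{s2} for the flow $e^{tD}$ of time shifts, on $E$ or on $E_*$. Put
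\[
g(e)=G(e(0)).
\]
This function is constant along $K$, so $g\in\cP$.

\begin{lemma}\label{lh}
We have $G(V_1)=V_2$. There is a conjugacy $h:X_1\to X_2$ such that $\alpha_2(G\circ w)=h(\alpha_1w)$ for all $w\in\B_1$. It satisfies the hypotheses of Proposition \ref{pext}. Moreover,
\begin{equation}\label{key}
R_2(L)g=0,\qquad Y_2(L)g=h\circ\alpha_1
\end{equation}
in the sense of distributions, both on $E$ and on $E_*$.
\end{lemma}

\begin{proof}
If $b,w\in\B_1$ and $w(t_0)=0$, then $G\circ(b+w)-G\circ b$ vanishes at $t_0$. By a telescoping sum, $G$ carries $\B_{1*}$ into $\B_{2*}$, and by symmetry onto it. In particular $G(V_1)=V_2$.

Define the continuous map $h(x)=\alpha_2(G\circ\iota_1x)$. Let $w\in\B_1^\infty$ and $x=\alpha_1w$. Cutting off $y$ in \eqref{smith}, we obtain a solution $\tilde w$ equal to $w$ on $(-\infty,0)$ and to $\iota_1x$ on $(1,\infty)$. Since $\alpha_2$ can be read off from any interval,
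\[
\alpha_2(G\circ w)=\alpha_2(G\circ\tilde w)=h(x).
\]
By density, $\alpha_2(G\circ w)=h(\alpha_1w)$ for all $w\in\B_1$. It follows that $h$ commutes with the flows, that $h(0)=0$, and that the map constructed from $G^{-1}$ is its inverse. By \eqref{S}, $h(S_1)=S_2$.

For a test function $\phi$ on $E$ or on $E_*$, put
\[
c(t)=\int G(e(t))\,\phi(e)\,de=\langle g\circ e^{tD},\phi\rangle .
\]
A change of variables shows that $c$ is smooth, with $c^{(j)}(0)=\langle L^jg,\phi\rangle$. Each $G\circ e$ lies in $\B_2$. By Fubini's theorem and \eqref{Y},
\[
R_2(D)c=0,\qquad (Y_2(D)c)(t)=e^{tA_2}\langle h\circ\alpha_1,\phi\rangle .
\]
At $t=0$ this is \eqref{key}.

By \eqref{key}, the function $h\circ\alpha_1$ on $E$ belongs to $\cP$. Lemmas \ref{lpoly} and \ref{lE} show that it is polynomial along $E_*$. Since $\iota_1S_1\subset E_*$, the map $h=h\circ\alpha_1\circ\iota_1$ is polynomial along $S_1$. By symmetry, $h^{-1}$ is polynomial along $S_2$.
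\end{proof}

From now on, $P$ and $\widetilde P$ are the maps that Proposition \ref{pext} associates with $h$.

\subsection{A substitute for the derivative}\label{s44}

\begin{proposition}\label{pM}
There is a linear map $M:V_1\to V_2$ such that
\begin{enumerate}
\item[1)] $Mw\in\B_{2*}$ and $\alpha_2(Mw)=P\alpha_1w$ for every $w\in\B_{1*}$;
\item[2)] $Mv=G(v)$ for every $v\in F_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
We work on $E_*$. By Lemma \ref{lE}, Proposition \ref{pval} applies there and gives a functional $\Lambda$. The function $g$ takes values in $V_2$. For $f\in E_*$, the distribution $\partial_fg$ depends only on $f(0)$, and these values fill $V_1$. We can therefore define $M$ by
\[
Mf(0)=\Lambda(\partial_fg),\qquad f\in E_* .
\]
By \eqref{comm} and $\Lambda L=0$, we have $\Lambda(\partial_fLu)=\Lambda(\partial_{Df}u)$ for all $u\in\cP$. Hence
\[
\Lambda(\partial_fL^jg)=Mf^{(j)}(0),\qquad j\ge0 .
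\]
Now apply $\Lambda\partial_f$ to both equations \eqref{key}. The function $\partial_f(h\circ\alpha_1)$ is continuous, and its value at $0$ is $P\alpha_1f$. We get
\[
(R_2(D)Mf)(0)=0,\qquad(Y_2(D)Mf)(0)=P\alpha_1f .
\]
By 1) of Lemma \ref{lE}, these identities hold for every $f\in\B_{1*}^\infty$. Applying the first to all time shifts of $f$ gives $Mf\in\B_{2*}$. The second then reads $\alpha_2(Mf)=P\alpha_1f$. Density gives 1).

Suppose that $f(0)=v\in F_1$. Lemma \ref{lfast} shows that $\partial_fg(e)=G(e(0)+v)-G(e(0))$. This function is continuous, and its value at $0$ is $G(v)$. This gives 2).
\end{proof}

\begin{proposition}\label{pinv}
The map $M$ is invertible, and $M\B_{1*}=\B_{2*}$.
\end{proposition}

\begin{proof}
Let $M':V_2\to V_1$ be the map obtained in the same way from $G^{-1}$, and put $T=M'M$. By Proposition \ref{pM}, $T\B_{1*}\subset\B_{1*}$ and $\alpha_1(Tw)=\alpha_1w$ for $w\in\B_{1*}$.

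If $R_1(s)\mu(s)=0$, then $M\mu(D)\phi\in\B_2$ for all test functions $\phi$, so $R_2(s)M\mu(s)=0$. Thus $MF_1\subset F_2$. Consequently
\[
Tv=G^{-1}(Mv)=G^{-1}(G(v))=v,\qquad v\in F_1 .
\]

Put $\Pi=(I-T)^q$. Since $q\ge\dim V_1$, we have $\ker\Pi\cap\im\Pi=0$. Furthermore $F_1\subset\ker\Pi$, and $\Pi$ maps $\B_{1*}$ into $\B_{1*}\cap\ker\alpha_1$. Consider the matrix $Q_c$ in \eqref{smith} for the first system. Its columns are annihilated by $R_1(s)$, and by the argument above so are those of $\Pi Q_c$. A nonzero column of $\Pi Q_c$ would have its leading coefficient in $F_1\cap\im\Pi=\{0\}$. Hence $\Pi Q_c=0$.

For $w\in\B_{1*}^\infty$ we have $\alpha_1(\Pi w)=0$, so $\Pi w=Q_c(D)y$ for some $y$. Then $\Pi^2w=0$. Thus $\Pi^2=0$, and $T$ is unipotent. In particular $M$ is injective. By symmetry $M'$ is injective, so both are invertible. Finally, $T^{-1}$ is a polynomial in $T$, and so $M^{-1}=T^{-1}M'$ carries $\B_{2*}$ into $\B_{1*}$.
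\end{proof}

\subsection{Topological equivalence for general systems}\label{s45}

\begin{proof}[Proof of necessity in Theorem \ref{main}]
Proposition \ref{KL}, applied to $h$, gives $n^\pm(A_1)=n^\pm(A_2)$. The maps $A_1|_{S_1}$ and $A_2|_{S_2}$ are similar through $P$. So i) follows from \eqref{S}.

To prove ii), regard spaces of smooth solutions as $\R[s]$-modules, with $s$ acting as $D$. By \eqref{smith}, the module $\mathfrak C=\B_2^\infty\cap\ker\alpha_2$ is isomorphic to a finite sum of copies of $C^\infty(\R)$. Every nonzero scalar differential operator with constant coefficients is surjective on $C^\infty(\R)$. So $\mathfrak C$ is divisible, and hence injective, because $\R[s]$ is a principal ideal domain. The homomorphism
\[
\B_{1*}^\infty\to\mathfrak C,\qquad w\mapsto Mw-\iota_2P\alpha_1w,
\]
therefore extends to a homomorphism $\beta:(\B_1^\rig)^\infty\to\mathfrak C$. Put
\[
\Phi=\beta+\iota_2\widetilde P\alpha_1:(\B_1^\rig)^\infty\to(\B_2^\rig)^\infty .
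\]
On $\B_{1*}^\infty$ this is the bijection $w\mapsto Mw$ onto $\B_{2*}^\infty$. By \eqref{S}, the quotients by these submodules are $(S_i+X_i^0)/S_i$, and on them $\Phi$ is the bijection induced by $\widetilde P$. Hence $\Phi$ is a module isomorphism.

All solutions that vanish at $0$ lie in $\B_{i*}$. So $w(0)=0$ if and only if $(\Phi w)(0)=0$. There is thus a linear isomorphism $\widetilde M:W_1^\rig\to W_2^\rig$ with
\[
(\Phi w)(0)=\widetilde Mw(0),\qquad w\in(\B_1^\rig)^\infty .
\]
Since $\Phi$ commutes with $D$, the functions $\Phi w$ and $\widetilde Mw$ have the same derivatives of all orders at $0$. Hence $R_2(D)\widetilde Mw$ vanishes at $0$. Applying this to all time shifts of $w$, and using density, we get $\widetilde M\B_1^\rig\subset\B_2^\rig$. The same argument applies to $\Phi^{-1}$ and $\widetilde M^{-1}$. This proves ii).
\end{proof}

\begin{proof}[Proof of uniqueness in Theorem \ref{canon} and of Corollary \ref{crigid}]
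The rigid part of \eqref{cf} is the behavior of $\widehat R$, padded with zeros. Uniqueness thus follows from Theorem \ref{main} and Remark \ref{r1}.

If $\nu^\pm=0$, then the system and all systems topologically equivalent to it equal their rigid parts, and Theorem \ref{main} gives linear equivalence. Otherwise, replace $D\mp1$ by $D\mp2$ in \eqref{cf}. This preserves the topological class. It changes the spectrum of $J$, which is a linear invariant.
\end{proof}

\begin{remark}
The classification is unchanged if only smooth solutions are admitted. Indeed, a homeomorphism carrying $\B_1^\infty$ onto $\B_2^\infty$ is a topological equivalence by density, and the equivalences constructed in Section \ref{s3} preserve smooth solutions in both directions.
\end{remark}

\section{Systems with observation and examples of canonical forms}\label{s5}

\subsection{Systems with observation}

\begin{proof}[Proof of Proposition \ref{pabc}]
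By the elimination theorem \cite[Chapter 6]{PW}, the smooth pairs $(u,y)$ are exactly the smooth solutions of some system \eqref{sys}. A continuous pair is produced by \eqref{abc} if and only if $y(t)-\int_0^tCe^{(t-r)A}Bu(r)\,dr$ belongs to the finite dimensional space of functions $Ce^{tA}x$. So the set of these pairs is closed under locally uniform convergence. Its smooth elements are dense, and hence it equals $\B$.

The space $W$ is the product of the control space and $\im C$. A solution vanishes at $0$ exactly when $u(0)=0$ and $x(0)\in\ker C$. The values of such solutions span the product of the control space and $C\cS$. Since $\ker C\subset\cS$, we get $Z\cong\R^n/\cS$, and $\pi w(t)$ corresponds to the class of $x(t)$. Both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tac}]
Let $\B_i$ be the set of outputs. The map $x\mapsto C_ie^{\,\cdot\,A_i}x$ is a linear homeomorphism of $\R^n/\cN_i$ onto $\B_i$ that turns the flow into the time shift. So $G$ is a topological (resp., linear) equivalence of $\B_1$ and $\B_2$ exactly when it belongs to a topological (resp., linear) equivalence $(H,G)$ of the observable quotients. The same holds for the rigid parts. By Theorem \ref{main} and Proposition \ref{pabc}, conditions ii) and iii) therefore say that the observable quotients are topologically equivalent in state and output.

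\emph{Necessity.} If $(H,G)$ is an equivalence, then $G$ carries $\B_1$ onto $\B_2$, which gives ii) and iii). Subtracting $H(0)$ and $G(0)$, we may assume that both are zero. Then $H$ preserves the set of states with zero output, so $H(\cN_1)=\cN_2$. Proposition \ref{KL} gives i).

\emph{Sufficiency.} By assumption, the projection $\R^n\to\R^n/\cN_i$ is an isomorphism of the center subspaces. Together with Lemma \ref{lsec}, this provides a continuous section $\sigma_i$ on all of $\R^n/\cN_i$ that commutes with the flows. The homeomorphism $(\bar x,x')\mapsto\sigma_i(\bar x)+x'$ identifies $(A_i,C_i)$ with the product of its observable quotient and the unobserved flow on $\cN_i$, without changing the output (cf. \cite[Theorem 1.2]{LZ}). The first factors are equivalent by ii) and iii). The second factors are conjugate by i) and Proposition \ref{KL}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cstab}]
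Let $p<n$. The conditions $\rank C=p$, $\cN=0$ and $\cS=\R^n$ define a Zariski open set of pairs. It is not empty: take $A$ diagonal with distinct entries, and $C$ of rank $p$ with first row $(1,\dots,1,1-n)$ and with $(1,\dots,1)^\top\in\ker C$. So this set is dense. On it, topological equivalence in state and output is linear equivalence, by Theorem \ref{tac}. With $(A,C)$ it contains $(A+\varepsilon I,C)$, which has a different spectrum for $\varepsilon\neq0$. Thus every nonempty open set contains inequivalent pairs.

Let $p\ge n$. The rank of $C$ is invariant, since $G(\im C_1)=\im C_2$. So a structurally stable pair has $\rank C=n$. For such pairs, equivalence is conjugacy of the flows, and Proposition \ref{KL} finishes the proof.
\end{proof}

\subsection{Concrete examples}

\begin{example}
Let $\lambda\ne0$, and consider
\[
\dot w_1=\lambda w_1,\qquad\ddot w_2+a\dot w_2+bw_2=cw_1 .
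\]
Here $V$ is the $w_2$-axis and $J=\lambda$. Within this family, $(\operatorname{sign}\lambda,a,b)$ is a complete topological invariant. The coupling $c$ plays no role, even at resonance. If the coupling is reversed,
\[
\dot w_1=\lambda w_1+w_2,\qquad\ddot w_2+a\dot w_2+bw_2=0,
\]
then $V=\R^2$. The whole polynomial $(s-\lambda)(s^2+as+b)$ is now a topological invariant.
\end{example}

\begin{example}
Let $(A,C)$ be completely observable, with $p=1$ and $n\ge2$. The hyperplane $\ker C$ is not invariant, so $\cS=\R^n$. Two such systems are topologically equivalent in state and output if and only if they have the same characteristic polynomial. For $n=1$, only the sign of $A$ is invariant.
\end{example}

\begin{example}
Let $n=3$ and $p=\rank C=2$, and let $A$ have no eigenvalue on the imaginary axis. Then $(A,C)$ is topologically equivalent in state and output to exactly one pair with $C=\begin{bmatrix}0&1&0\\0&0&1\end{bmatrix}$ and with $A$ a hyperbolic matrix of one of the forms
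\[
\begin{bmatrix}0&0&\mu_3\\1&0&\mu_2\\0&1&\mu_1\end{bmatrix},\qquad
\begin{bmatrix}0&\mu_2&0\\1&\mu_1&0\\0&0&\epsilon_1\end{bmatrix},\qquad
\begin{bmatrix}\epsilon_1&0&0\\0&\epsilon_2&0\\0&0&\epsilon_3\end{bmatrix}.
\]
Here $\mu_j\in\R$, $\epsilon_j=\pm1$ and $\epsilon_2\ge\epsilon_3$. The three forms correspond to $\dim\cS=3$, $2$ and $1$.
\end{example}

\begin{thebibliography}{99}

\bibitem{BP} L. Baratchart and J.-B. Pomet, On local linearization of control systems, \emph{J. Dyn. Control Syst.} 15 (2009), 471--536.

\bibitem{BW} A. Berger and A. Wynne, On the classification of finite-dimensional linear flows, arXiv:1806.03385.

\bibitem{BLP} V. M. Boyko, O. V. Lokaziuk and R. O. Popovych, Admissible transformations and Lie symmetries of linear systems of second-order ordinary differential equations, arXiv:2105.05139.

\bibitem{Br} P. Brunovsk\'y, A classification of linear controllable systems, \emph{Kybernetika} 6 (1970), 173--188.

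\bibitem{DH} J. J. Duistermaat and L. H\"ormander, Fourier integral operators II, \emph{Acta Math.} 128 (1972), 183--269.

\bibitem{Kap} I. Kaplansky, \emph{Infinite Abelian Groups}, University of Michigan Press, Ann Arbor, 1954.

\bibitem{Kuiper} N. H. Kuiper, The topology of the solutions of a linear differential equation on $\R^n$, in \emph{Manifolds--Tokyo 1973}, University of Tokyo Press, 1975, 195--203.

\bibitem{Ladis} N. N. Ladis, Topological equivalence of linear flows, \emph{Differ. Uravn.} 9 (1973), 1222--1235.

\bibitem{Li} J. Li, Classifications of linear controlled systems, arXiv:0805.0631.

\bibitem{LZ} J. Li and Z. Zhang, Topological equivalence canonical forms for linear multivariable systems without control, arXiv:2206.10841.

\bibitem{Nd} J. C. Ndogmo, Characterization of the class of canonical forms for systems of linear equations, arXiv:1502.07164.

\bibitem{PW} J. W. Polderman and J. C. Willems, \emph{Introduction to Mathematical Systems Theory: A Behavioral Approach}, Springer, New York, 1998.

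\bibitem{Willems} J. C. Willems, Topological classification and structural stability of linear systems, \emph{J. Differential Equations} 35 (1980), 306--318.

\end{thebibliography}

\end{document}
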